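\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\poly}{\textup{poly}}
\newcommand{\pd}{\textup{poly}(\textup{data})}
\newcommand{\dist}{\textup{dist}}

\title{Comparing Strong-Branching with the Optimal Tree\\ Requires $3^{n-o(n)}$ Time under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Dubey, Molinaro and Shah measured full strong-branching against the smallest branch-and-bound tree. They computed that tree by dynamic programming over the $3^n$ faces of the cube, which confined their experiments to $n\le 20$ binary variables. We show that in the worst case the base $3$ is needed even for a much cruder measurement. Assuming the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon>0$ there is a $\delta>0$ such that no algorithm with running time $\pd\cdot(3-\varepsilon)^n$ distinguishes instances on which the strong-branching tree is optimal from instances on which it is at least $2^{\delta n}$ times larger than optimal. This holds for pure binary packing programs that strong-branching solves with at most $2^{\varepsilon n}$ nodes and whose encoding length is polynomial in $n$, with degree depending on $\varepsilon$. Under SETH, computing the optimal size exactly needs base $3$ even when strong-branching uses at most $n^2$ nodes. For algorithms that see a general pure binary program only through the LP values of its nodes, we prove the first lower bound unconditionally.
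\end{abstract}

\section{Introduction}

Branch-and-bound~\cite{LD} solves a binary program by recursively fixing a variable to $0$ and to $1$, and abandons a node once its linear programming (LP) relaxation cannot improve on a known solution. The size of the resulting tree depends heavily on which variables are chosen.

\paragraph{Strong-branching and its benchmark.}
Full strong-branching~\cite{ABCC} tries every fractional variable and takes the one whose two children improve the LP bound the most, according to a score. Dey, Dubey, Molinaro and Shah~\cite{DDMS} proposed judging this rule against the \emph{optimal} tree of the same instance. On each of ten classes of random instances, the geometric mean of the strong-branching tree sizes was less than twice that of the optimal sizes. They also constructed instances with an exponential ratio. Further exponential gaps, caused by cuts or by small changes in the scores, appear in~\cite{SDM,CB}.

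A node leaves each of the $n$ binary variables free, fixed to $0$ or fixed to $1$. The dynamic program of~\cite{DDMS} goes through all these possibilities and finds an optimal tree in time $\pd\cdot 3^n$. This exceeds the cost of solving the instance by complete enumeration, and it is why their experiments stop at $20$ binary variables. It also stands in the way of their suggestion to learn branching rules from optimal trees.

\paragraph{Known lower bounds.}
The closest work is by Gl\"aser and Pfetsch~\cite{GP}. They proved that the optimal size is \#P-hard to compute and NP-hard to approximate within $2^{(1/2-\varepsilon)n}$. Under SETH, they ruled out a $2^{n/5}$-approximation in time $O(2^{\lambda n})$ for $\lambda<1/5$. These results allow an exact algorithm with running time $\pd\cdot2^n$. Indeed, no reduction from satisfiability that spends a binary variable on each Boolean variable can exclude one.

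\subsection{Our contributions}

We ask how far the dynamic program can be improved. Can the base $3$ be lowered if we only want to know whether strong-branching is within a factor of two of optimal? Can it be lowered on instances that are easy to solve? Under SETH, both answers are negative.

\begin{itemize}
\item \emph{Approximation.} Under SETH, base $3$ is needed to tell whether strong-branching is optimal or exponentially far from optimal, even on pure binary packing programs of polynomial encoding length. It is also needed to make a single optimal branching decision. Our approximation factor is smaller than that of~\cite{GP}, but our time bound has the best possible base.
\item \emph{Easy instances.} Under SETH, base $3$ is needed to compute the optimal size exactly, even on such packing programs that strong-branching solves with at most $n^2$ nodes.
\item \emph{An unconditional bound.} On general pure binary programs, the approximation bound holds without any hypothesis for algorithms that use only the LP values of nodes.
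\end{itemize}

The proofs have two parts. First we build polytopes in which a very thin tree can steer towards any one of about $3^n$ faces, and saves an exponential factor if the faces near its target miss the polytope. Then we make a polynomial-size LP check whether such a face encodes a satisfying assignment. The LP has to correct errors while using very few extra variables. These must all be binary, and branching on them must not help.

Section~\ref{sec:main} states the results. Sections~\ref{sec:gap} and~\ref{sec:formula} contain the two parts of the construction, and Section~\ref{sec:proofs} completes the proofs.

\section{Main results}\label{sec:main}

A \emph{pure binary program} $\I$ has the form $\max\{c^\top v: Av\le b,\ v\in\{0,1\}^n\}$ with integer data. It is a \emph{packing program} if $A,b,c\ge0$. We write $\pd$ for a polynomial in the encoding length. Logarithms are binary. The following is the benchmark computed in~\cite{DDMS}.

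\begin{definition}
A tree \emph{solves} $\I$ if each internal node branches on a free binary variable, fractional or not, and the LP at each leaf is infeasible or has value at most $\OPT(\I)$. Its \emph{size} is its number of nodes. We write $\T^*(\I)$ for such a tree of minimum size.
\end{definition}

We write $\T_S(\I)$ for a strong-branching tree under the worst-bound rule, which processes an open node of largest LP value. If $\Delta^-$ and $\Delta^+$ are the decreases of the LP value in the two children, the score may be any convex combination of their minimum and maximum, or $\max(\Delta^-,\epsilon_0)\max(\Delta^+,\epsilon_0)$ with $0\le\epsilon_0<1$. On all instances that we construct, $|\T_S(\I)|$ is independent of the score, the tie-breaking and the LP solver.

\begin{assumption}[SETH~\cite{IP}]
For every $\gamma>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $\ell$ variables cannot be decided in time $O(2^{(1-\gamma)\ell})$.
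\end{assumption}

\subsection{Approximating the optimal tree}

\begin{theorem}\label{thm:main}
Assume SETH. For every $\varepsilon\in(0,1)$ there are constants $\delta>0$ and $C$ such that no algorithm with running time $\pd\cdot(3-\varepsilon)^n$ distinguishes between the cases
\[
\textup{(a)}\quad |\T_S(\I)|=|\T^*(\I)|,\qquad\qquad
\textup{(b)}\quad |\T_S(\I)|\ge 2^{\delta n}\,|\T^*(\I)|.
\]
This holds even for packing programs with $n$ variables, encoding length at most $n^C$, and $|\T_S(\I)|\le2^{\varepsilon n}$.
\end{theorem}

\begin{corollary}\label{cor}
Assume SETH and let $\varepsilon\in(0,1)$. No algorithm with running time $\pd\cdot(3-\varepsilon)^n$ does either of the following for all packing programs:
\begin{enumerate}
\item estimate $|\T^*(\I)|$ within a factor $2^{o(n)}$;
\item given a node that cannot be a leaf, name the first branching variable of a smallest subtree below it.
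\end{enumerate}
\end{corollary}

A simple observation shows that the factor $2^{o(n)}$ cannot be replaced by a fixed exponential.

\begin{proposition}\label{prop:upper}
For every $\delta\in(0,1)$, a tree that solves a pure binary program $\I$ and has size at most $2^{\delta n}|\T^*(\I)|$ can be found in time $\pd\cdot\big(3\,(2/3)^\delta\big)^n$.
\end{proposition}

\subsection{Instances with small trees}

\begin{theorem}\label{thm:small}
Assume SETH. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that no algorithm with running time $\pd\cdot(3-\varepsilon)^n$ computes $|\T^*(\I)|$ for all packing programs with $n$ variables, encoding length at most $n^C$, and $|\T_S(\I)|\le n^2$.
\end{theorem}

These instances are solved in polynomial time, so the difficulty lies entirely in finding the best tree.

\subsection{Algorithms that use only LP values}

An \emph{LP query} names any node and receives its LP value, or the answer that it is infeasible. The dynamic program of~\cite{DDMS} needs nothing else about the instance, and $3^n$ queries suffice for it.

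\begin{theorem}\label{thm:oracle}
For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for infinitely many $n$. Any randomized algorithm that accesses pure binary programs with $n$ variables only through LP queries, and distinguishes \textup{(a)} from \textup{(b)} with probability at least $2/3$, makes at least $(3-\varepsilon)^n$ queries in the worst case.
\end{theorem}

All these bounds are asymptotic and worst-case. Our packing programs have many rows and large coefficients, and we claim nothing about programs with few rows or about the random instances of~\cite{DDMS}.

\section{Polytopes that hide a small tree}\label{sec:gap}

A \emph{literal} assigns $0$ or $1$ to one variable. A \emph{fixing} is a set of literals on distinct variables, which form its \emph{support}. A fixing defines a face of the cube, whose \emph{center} has all free coordinates equal to $\frac12$. For a polytope $Q\subseteq[0,1]^N$, a fixing is \emph{live} if its face meets $Q$, and \emph{dead} otherwise. Let $\nu(Q)$ be the least number of leaves of a branching tree whose leaves are all dead, or $\infty$ if there is no such tree.

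\subsection{From polytopes to integer programs}

We first arrange that strong-branching ignores $Q$ and builds a tree of a prescribed size. For this we use the disjoint triangles of~\cite{BCDJ}.

\begin{lemma}\label{lem:wrap}
Let $P=\{v\in[0,1]^N:Av\le b\}$ and $Q=\{v\in P:c^\top v=B\}$, where the data are integers and $c^\top v\le B$ on $P$. Suppose that every fixing with at most one literal is live for $Q$. For each $L\ge1$ one can construct, in time polynomial in the data and $L$, a pure binary program $\I$ with $N+3L+1$ variables such that $\T_S(\I)$ has $2^L$ leaves and $\T^*(\I)$ has $\min\{\nu(Q),2^L\}$ leaves. If $A,b,c\ge0$, then $\I$ is a packing program.
\end{lemma}

\begin{proof}
Let the integer $M\ge1$ bound the absolute values of the entries of $A$. Put $\Lambda=2L\cdot N!\,M^N$ and $V=\Lambda B+4L+1$. By Cramer's rule, $c^\top v\le B-1/(N!M^N)$ at every point of $P$ in a dead face. Introduce variables $z_j$ for the vertices of $L$ disjoint triangles, and one more variable $\xi$. The program is
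\begin{align*}
\max\quad&\Lambda c^\top v+4\textstyle\sum_j z_j+V\xi\\
\text{s.t.}\quad&Av+b\xi\le b,\qquad v_j+\xi\le1\ \text{ for all }j,\qquad z_i+z_j+\xi\le1\ \text{ for all triangle edges }ij.
\end{align*}
Its relaxation is a pyramid. The base lies in $\xi=0$, and the apex $(v,z,\xi)=(0,0,1)$ has value $V$. The LP at any node is a face of this pyramid, so its optimum is attained in the base or at the apex.

Call a triangle \emph{touched} if one of its variables is fixed. In the base, an untouched triangle contributes $6$, attained only at $(\frac12,\frac12,\frac12)$, and a touched triangle contributes at most $4$. The variables $v$ contribute $\Lambda B$ if their fixing is live, and at most $\Lambda B-2L$ otherwise. So the base has value at most $V-1$ whenever the fixing of $v$ is dead or all triangles are touched. In particular, $\OPT(\I)=V$.

\emph{Strong-branching.} Consider a node that fixes one variable in each of $i<L$ triangles and nothing else. Its value is $\Lambda B+6L-2i>V$, so its optimal solutions lie in the base. Branching in an untouched triangle lowers the value by at least $1$ in both children. Any other fractional variable belongs to $v$ or to a triangle with a variable fixed to $0$, and branching on it changes the value in neither child. Thus strong-branching touches a new triangle at each step, down to depth $L$. There, the node reached by $0$-branches has the apex as its unique optimum, and all other nodes have value below $V$. The tree has $2^L$ leaves.

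\emph{The optimal tree.} A tree on $v$ with dead leaves also solves $\I$, which gives the upper bound. For the lower bound, consider nodes at which $\xi$ is not fixed to $1$ and each touched triangle can still be completed with exactly one $1$. Let such a node have fixing $\alpha$ on $v$ and $j$ untouched triangles. We claim that it has at least $\min\{\nu_\alpha,2^j\}$ leaves below it, where $\nu_\alpha$ is defined like $\nu(Q)$ for trees starting at $\alpha$.

If the node is a leaf, then $\alpha$ is dead or $j=0$, since otherwise its value exceeds $V$. If it branches on $v$, apply induction to both children and use $\nu_\alpha\le\nu_{\alpha_0}+\nu_{\alpha_1}$. If it branches in an untouched triangle, both children have at least $\min\{\nu_\alpha,2^{j-1}\}$ leaves. In the remaining cases one child is a node of the same kind with the same $\alpha$ and $j$. The claim at the root finishes the proof.
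\end{proof}

\subsection{Hard and easy polytopes}

Fix integers $p,r,s,t,L$. From now on the coordinates of $Q$ are $x_1,\dots,x_{3p}$, then $y_1,\dots,y_t$, and possibly some \emph{auxiliary} variables. The \emph{ones} and \emph{zeros} of a fixing always refer to its $x$-variables. A fixing is
\begin{itemize}
\item \emph{blocked} if it has more than $p+s$ ones, or if it has more than $r$ zeros and fixes all of $y$;
\item \emph{short} if it fixes at most $2p+r+s$ of the $x$-variables and fewer than $L$ auxiliary variables.
\end{itemize}
A \emph{word} is a fixing that consists of $p$ ones and $p$ zeros. There are $(3p)!/(p!)^3\ge3^{3p}/(3p+1)^2$ words. A \emph{perturbation} of a word has the same support and differs from it in at most $e:=s+2r$ values.

\begin{definition}
The polytope $Q$ is \emph{hard} if every short fixing that is not blocked is live. It is \emph{easy} if every blocked fixing is dead and there is a word all of whose perturbations are dead.
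\end{definition}

The next lemma separates the two cases. Its lower bound is a randomized adversary argument, in the spirit of the Prover--Delayer games of~\cite{PI,BGL}. We write $\binom{p}{\le j}=\sum_{i\le j}\binom pi$, and $H$ denotes the binary entropy function.

\begin{lemma}\label{lem:gap}
For every $\sigma>0$ there is a $\delta_0>0$ with the following property. For all large $p$ one can compute, in time $\poly(p)$, integers $0\le r,s\le\sigma p$ and $2\le t\le L\le\sigma p$ such that $\nu(Q)\ge2^L$ for every hard $Q$, and $\nu(Q)\le2^{L-\delta_0p}$ for every easy $Q$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $\bar H(a)=(1+a)H(a/(1+a))$. This function is increasing and tends to $0$ as $a\to0$. For $0<a<1$, strict convexity of $a\log a$ gives
\[
\bar H(a)-H(a)=(1+a)\log(1+a)+(1-a)\log(1-a)>0.
\]
Choose a rational $0<a<\min\{\sigma,\frac14\}$ with $2\bar H(a)\le\sigma$. By continuity there is a rational $0<\rho<a$ with $H(a+\rho)<\bar H(a)$. Put $\delta_0=(\bar H(\rho)-H(\rho))/2$ and
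\[
s=\lfloor ap\rfloor,\qquad r=\lfloor\rho p\rfloor,\qquad
t=\Big\lceil\log\binom{p}{\le s+r+1}\Big\rceil,\qquad
L=t+\Big\lfloor\log\binom{p+r}{r}\Big\rfloor.
\]
The usual entropy estimates for binomial coefficients show that, for large $p$,
\begin{equation}\label{eq:par}
L\le\sigma p,\qquad\binom{p+s}{s}\ge2^t,\qquad 2^t\binom{p}{\le r+1}\le2^{L-\delta_0p}.
\end{equation}

\emph{Easy polytopes.} Let $\omega$ be the word in the definition. Branch in turn on the $p$ variables that $\omega$ sets to $1$, and stop early once $r+1$ zeros have appeared. This stage has $\binom p{\le r+1}$ end nodes.

Where we stopped early, branch on all of $y$. This gives $2^t$ blocked leaves. Every other end node has at least $p-r$ ones. There, branch in turn on the $p$ variables that $\omega$ sets to $0$, and stop early once $s+r+1$ further ones have appeared. This gives $\binom p{\le s+r+1}\le2^t$ leaves. Those at which we stopped early have more than $p+s$ ones. The others are perturbations of $\omega$, since they differ from it in at most $r+(s+r)$ values. So all leaves are dead, and~\eqref{eq:par} bounds their number.

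\emph{Hard polytopes.} Take any tree with dead leaves and walk down it at random. Draw a uniformly random string with $p$ ones and $r$ zeros, and independently a second one with $s$ ones and $p$ zeros. The $i$th $x$-variable met on the walk receives the $i$th symbol of their concatenation, or $0$ if the symbols have run out. Every other variable is decided by an independent fair coin.

Consider a leaf that is reached with positive probability. Since it is dead, it is blocked or not short, so one of three cases holds.
\begin{enumerate}
\item It fixes at least $L$ auxiliary variables. Then its path determines $L$ coins.
\item It fixes more than $2p+r+s$ of the $x$-variables. Then its path determines both strings.
\item It is blocked. The walk never has more than $p+s$ ones, so the leaf has more than $r$ zeros and fixes all of $y$. Then its path determines the first string and $t$ coins.
\end{enumerate}
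By~\eqref{eq:par} and the choice of $L$, the leaf has probability at most $2^{-L}$ in each case. Hence there are at least $2^L$ leaves.
\end{proof}

For Theorem~\ref{thm:small} we take $r=s=0$ and count exactly.

\begin{lemma}\label{lem:exact}
Let $r=s=0$, $t=\lceil\log(p+2)\rceil$ and $L=2t$. Then $\nu(Q)\le p2^t+p+1$ for every easy $Q$, and $\nu(Q)\ge p2^t+p+2$ for every hard $Q$.
\end{lemma}

\begin{proof}
The tree in the previous proof now has $p2^t+p+1$ leaves. For the lower bound, note that $p+2\le2^t\le2p+2$. For $a$ ones and $b$ zeros, put $h=2p+1-a-b$ and
\[
\Phi(a,b)=\begin{cases}
1&\text{if }a>p\text{ or }h\le0,\\
h+1&\text{if }a=p,\ h\ge1,\\
\min\{2^t,2h\}&\text{if }a<p,\ b\ge1,\ h\ge1,\\
(p-a)2^t+p+2&\text{if }a<p,\ b=0.
\end{cases}
\]
We have $\Phi(a,b)\le\Phi(a+1,b)+\Phi(a,b+1)$. This is trivial in the first case and an equality in the second. In the third case it reads $2\le1+1$ if $h=1$, and it follows from $\Phi(a+1,b)\ge2$ if $h\ge2$. In the fourth case it is an equality, because $\Phi(a,1)=2^t$ and $\Phi(p,0)=p+2$.

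Give a node the weight $2^{-j}\Phi(a,b)$, where $j$ is its number of fixed variables outside $x$. Each internal node weighs at most as much as its two children together. We have $\Phi\le2^L$ everywhere, and $\Phi\le2^t$ when $b\ge1$. So a node that is blocked or not short weighs at most $1$. The number of leaves is therefore at least $\Phi(0,0)=p2^t+p+2$.
\end{proof}

\section{Encoding a formula in a packing LP}\label{sec:formula}

This section proves the following reduction. Encoding groups of Boolean variables by objects with three states is the standard source of base $3$ in lower bounds under SETH~\cite{LMS}. Here an LP must read the encoding, although some values have been changed and some additional variables have been fixed.

\begin{proposition}\label{prop:red}
Fix $k$, $D$ and $\gamma\in(0,1)$. There is a $\sigma\in(0,\gamma/4]$ such that for all large $\ell$ one can compute an integer $p$ with
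\[
\ell/5\le p\le(1+\gamma)\ell/(3\log3)
\]
and the following property. Let $0\le r,s\le\sigma p$ and $2\le t\le L\le\sigma p$, and let $\varphi$ be a $k$-CNF formula with $\ell$ variables and at most $D\ell$ clauses. Then one can list at most $2^{\gamma\ell}$ polytopes, each in time $\poly(\ell)$, such that:
\begin{enumerate}
\item each has at most $\gamma p$ auxiliary variables and satisfies the hypotheses of Lemma~\ref{lem:wrap} with $A,b,c\ge0$;
\item if $\varphi$ is unsatisfiable, then all of them are hard;
\item if $\varphi$ is satisfiable, then at least one of them is easy.
\end{enumerate}
\end{proposition}

\subsection{Two uses of expanders}

\begin{fact}[Capalbo, Reingold, Vadhan and Wigderson~\cite{CRVW}]\label{fact:exp}
For every $\mu>0$ there are positive constants $d,d',\eta$ such that, for all large $m$, one can construct in time $\poly(m)$ a list of at most $\mu m$ subsets of $[m]$, called \emph{checks}, with the following properties. Each element lies in exactly $d$ checks, and each check has at most $d'$ elements. Every $Z\subseteq[m]$ with $|Z|\le2\eta m$ meets at least $\frac{11}{12}d|Z|$ checks.
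\end{fact}

This is their constant-degree lossless expander, with elements on the left and checks on the right. To get the stated form, delete surplus left vertices, redirect parallel edges and split right vertices of large degree. None of these steps harms expansion.

\begin{fact}[Berinde, Gilbert, Indyk, Karloff and Strauss~\cite{BGIKS}]\label{fact:null}
In the setting of Fact~\ref{fact:exp}, let $w\in\mathbb R^m$ sum to zero on every check. Then $\sum_{i\in T}|w_i|\le\frac15\|w\|_1$ whenever $|T|\le\eta m$.
\end{fact}

Their constant is $2\epsilon/(1-2\epsilon)$ for expansion $(1-\epsilon)d$, and here $\epsilon=\frac1{12}$.

The first use is the decoding argument of Sipser and Spielman~\cite{SS}. Say that $E\subseteq[m]$ \emph{threatens} $i$ if at least half of the checks containing $i$ meet $E\setminus\{i\}$.

\begin{lemma}\label{lem:threat}
A set $E$ with $|E|\le\eta m$ threatens at most $|E|/2$ elements.
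\end{lemma}

\begin{proof}
Otherwise $E$ is nonempty and threatens a set $X$ of size $\lfloor|E|/2\rfloor+1$. Let $Z=E\cup X$, so $|Z|\le2\eta m$. Let $j$ count the incidences between $Z$ and the checks that meet $Z$ at least twice. Then $Z$ meets at most $d|Z|-j/2$ checks, so $j\le d|Z|/6$. Also $j\ge d|X|/2$. Hence $3|X|\le|E|+|X|$, a contradiction.
\end{proof}

The second use is to replace continuous variables by binary ones on which a limited amount of branching has no effect.

\begin{lemma}\label{lem:binary}
There is an absolute constant $K$ such that, for large $W$ and any $L$, one can compute in time $\poly(W,L)$ a rational affine map $\theta:\mathbb R^U\to\mathbb R^W$ with $U\le K(W+L)$ and the following property. The image of every face of $[0,1]^U$ with at most $L$ fixed coordinates contains $[-1,1]^W$.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:exp} with $\mu=\frac12$ to $U=\lceil\max\{2W,L/\eta\}\rceil$ elements. The vectors that sum to zero on all checks form a space of dimension at least $W$. Gaussian elimination gives a $W\times U$ matrix $M$ whose rows lie in this space and which has the $W\times W$ identity as a submatrix. Put $\theta(u)=2M(2u-\mathbf 1)$.

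Consider a face with fixed coordinates $T$, where $|T|\le L$. Let $\lambda\in\mathbb R^W$ and $w=M^\top\lambda$. By Fact~\ref{fact:null}, the maximum of $\lambda^\top\theta(u)$ over the face is at least
\[
2\Big(\|w\|_1-2\sum_{i\in T}|w_i|\Big)\ge\tfrac65\|w\|_1\ge\|\lambda\|_1.
\]
So no hyperplane separates a point of $[-1,1]^W$ from the image of the face.
\end{proof}

\subsection{Circuits with three continuous variables per wire}

A \emph{circuit} over the alphabet $\{0,\dots,J-1\}$, where $J\ge2$, has wires $1,\dots,\Gamma$. The last wire is the output. Each wire $g$ has a possibly empty list of predecessors $g_1,\dots,g_h<g$ and a set of \emph{rules}
\[
(a_1,\dots,a_h;\,G)\to a,
\]
where $a_1,\dots,a_h,a$ are symbols and $G$ is a fixing of $x$-variables.

To evaluate the circuit on a fixing $\alpha$, we give the wires sets of symbols, in order. A rule \emph{fires} if $G\subseteq\alpha$ and each $a_j$ lies in the set of $g_j$. In the \emph{exact} evaluation, a wire receives the results of all its rules that fire. The \emph{coarse} evaluation does the same, except that a set with two or more symbols is immediately replaced by the whole alphabet.

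Simulating such rules by linear inequalities goes back to~\cite{DLR}. The usual simulation needs a variable for each pair of a wire and a symbol, which is too many here. We save variables by using the convex position of points on a parabola, the simplest case of the neighborliness of cyclic polytopes~\cite{Gale}.

\begin{lemma}\label{lem:circuit}
For every circuit there is a linear system in $x$ and $3\Gamma$ continuous variables from $[-1,1]$, with one inequality per rule and $J$ further inequalities, such that for every fixing $\alpha$:
\begin{enumerate}
\item if the exact output is nonempty, then no solution has $x$ in the face of $\alpha$;
\item if the coarse output is empty, then some solution has $x$ at the center of that face.
\end{enumerate}
The coefficients have $O(\Gamma\log J)$ bits.
\end{lemma}

\begin{proof}
The three variables of wire $g$ are the coefficients of a polynomial $f_g$ of degree at most two. Let $\dist_G(x)$ be the sum of $x_j$ over the variables that $G$ sets to $0$, plus the sum of $1-x_j$ over those it sets to $1$. Put $\tau_g=\frac12J^{-2g}$ for $g\ge0$. The system is
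\[
f_g(a)\le\sum_{j=1}^hf_{g_j}(a_j)+\dist_G(x)\quad\text{for each rule of each wire }g,\qquad
f_\Gamma(a)\ge\tau_\Gamma\quad\text{for each symbol }a.
\]
If $x$ lies in the face of $\alpha$, induction gives $f_g(a)\le0$ for each $a$ in the exact set of $g$. This proves the first claim.

For the second, let $f_g(a)$ be $\tau_g$, $\tau_g(a-a^*)^2$ or $0$, according as the coarse set of $g$ is empty, $\{a^*\}$ or the whole alphabet. The coefficients lie in $[-1,1]$. The polynomial vanishes on the coarse set and takes values in $[\tau_g,\tau_{g-1}]$ at all other symbols. If a rule fires, its left side is $0$ and its right side is nonnegative. If it does not fire, then either some $f_{g_j}(a_j)\ge\tau_{g-1}$, or $\dist_G(x)\ge\frac12$ at the center. In both cases its inequality holds. Finally, $f_\Gamma=\tau_\Gamma$.
\end{proof}

\subsection{A circuit that decodes and tests an assignment}

Let $d,d',\eta$ be given by Fact~\ref{fact:exp} for $\mu=\gamma/4$. Let $\kappa$ be a large integer constant, chosen in Section~\ref{sec:assemble}, and put $q=\lceil\kappa\log\ell\rceil$.

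\paragraph{The code on one block.}
Consider a block of $3q$ variables and a small rational $\zeta>0$. Greedily choose a maximal family $\mathcal S$ of $2q$-subsets of the block such that $|S\setminus S'|>\zeta q$ for distinct members. For each $S\in\mathcal S$, greedily choose a maximal family of fixings with support $S$ and exactly $q$ ones that pairwise differ in more than $2\zeta q$ values. This takes time $2^{O(q)}=\poly(\ell)$.

Each greedy choice excludes at most $2^{3qH(\zeta)}$ candidates, so the number of fixings obtained is at least $3^{3q}\,2^{-6qH(\zeta)}/(3q+1)^2$. Fix $\zeta$, depending only on $\gamma$, so that for large $\ell$ this is at least $2^\beta$, where
\[
\beta=\big\lceil3q\log3/(1+\gamma/2)\big\rceil.
\]
Keep $2^\beta$ of these fixings, call them \emph{codewords}, and number them from $0$. Number the members of $\mathcal S$ from $0$ as well.

\paragraph{Assignments as words.}
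Put $m=\lceil\ell/\beta\rceil$ and $p=mq$. For large $\ell$, this $p$ lies in the range stated in Proposition~\ref{prop:red}. Split the $x$-variables into blocks $X_1,\dots,X_m$ of size $3q$. After padding with unused variables, split the variables of $\varphi$ into $m$ groups of size $\beta$. An assignment then selects a codeword in each block, and their union is a word.

The alphabet has size $J=3^{3q}$. Place the checks of Fact~\ref{fact:exp} on the $m$ blocks. A \emph{guess} prescribes two residues modulo $J$ for each check: the sum of the support numbers of its blocks, and the sum of their codeword numbers. There are at most $J^{2\mu m}=3^{6\mu p}\le2^{\gamma\ell}$ guesses. Each guess will give one polytope.

\paragraph{The circuit.}
Fix a guess and let $R=\lceil\log m\rceil+1$. In a \emph{round}, each block $i$ gets a new wire. Its predecessors are the previous wires of all blocks that share a check with $i$, including $i$ itself. Rules have $G=\emptyset$ unless stated otherwise.

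\begin{enumerate}
\item \emph{Find the supports.} The first wire of block $i$ has no predecessors. For each $S\in\mathcal S$ and each fixing $G$ with support $S$ in $X_i$, it has a rule with condition $G$ whose result is the number of $S$. Then come $R$ rounds. For each tuple of predecessor symbols that has the guessed support sums on all checks containing $i$, the new wire of $i$ has a rule that returns the symbol of block $i$. It has no other rules.

\item \emph{Read the values.} Block $i$ gets a wire whose only predecessor is its last wire from stage 1. For each $S\in\mathcal S$ and each fixing $G$ with support $S$ in $X_i$, it has the rule $(\text{number of }S;\,G)\to a$. Here $a$ is the number of the codeword with support $S$ that differs from $G$ in at most $\zeta q$ values. There is at most one such codeword, and we put $a=0$ if there is none.

\item \emph{Correct the errors.} There are $R$ more rounds. Given a tuple of predecessor symbols, each check containing $i$ proposes the symbol for $i$ that would produce its guessed codeword sum. The rule for this tuple returns the symbol proposed by more than half of these checks, or $0$ if there is none.

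\item \emph{Test the formula.} Read the last $\beta$ binary digits of each block's final symbol as an assignment to its group. The circuit ends with a chain of wires, each a predecessor of the next. For $i\le m$, the $i$th also has the final wire of block $i$ as a predecessor, and returns $0$ on every tuple. Then split the clauses into bundles of at most $\kappa$, using at most $\lceil D\ell/\kappa\rceil$ bundles. Each bundle adds a wire to the chain, whose other predecessors are the final wires of the at most $k\kappa$ blocks involved. It returns $0$ on the tuples that satisfy the bundle and has no other rules.
\end{enumerate}

Each wire has a bounded number of predecessors, so there are $\poly(\ell)$ rules. Since $m\le p/(\kappa\log\ell)$, the number of wires for large $\ell$ satisfies
\begin{equation}\label{eq:wires}
\Gamma\le m(2R+3)+\lceil D\ell/\kappa\rceil\le(3+5D)\,p/\kappa.
\end{equation}
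Every wire has a path to the output. So in either evaluation, if any wire is empty then the output is empty.

\begin{lemma}\label{lem:decode}
Suppose that $e\le\zeta\eta p$.
\begin{enumerate}
\item If $\varphi$ is satisfiable, there are a guess and a word such that the exact output is nonempty on every perturbation of the word.
\item If $\varphi$ is unsatisfiable, the coarse output is empty for every guess and every short fixing.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, take the word of a satisfying assignment and the guess that records its true sums. A perturbation has the correct support in every block, so each wire in stage 1 holds exactly the correct support number. Stage 2 gives one symbol per block. This symbol is correct unless more than $\zeta q$ values of the block were changed, which happens in at most $e/(\zeta q)\le\eta m$ blocks. In each round of stage 3, a block that is not threatened by the set of incorrect blocks receives the correct symbol. By Lemma~\ref{lem:threat}, each round at least halves the number of errors, so none is left after $R$ rounds. All tests in stage 4 then pass.

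For the second claim, suppose that the coarse output on a short fixing $\alpha$ is nonempty. Then no wire is empty, so $\alpha$ fixes at least $2q$ variables in every block. Let $E_j$ be the set of blocks whose wire holds the whole alphabet after $j$ rounds of stage 1. In a block of $E_0$, two members of $\mathcal S$ are entirely fixed, and hence more than $2q+\zeta q$ variables are. As $\alpha$ is short, $|E_0|\le(r+s)/(\zeta q)\le\eta m$.

Suppose that some check containing $i$ misses $E_{j-1}\setminus\{i\}$. The other blocks of this check hold single symbols, so the guessed sum allows only one result for $i$, and $i\notin E_j$. Thus $E_{j-1}$ threatens every element of $E_j$, and Lemma~\ref{lem:threat} gives $E_R=\emptyset$.

So each block ends stage 1 with a single symbol. The fixing $\alpha$ contains at most one $G$ with a given support, and all later wires have at most one rule per tuple. Hence every later wire holds a single symbol too. The final symbols of the blocks define one assignment that passes all tests, and so $\varphi$ is satisfiable.
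\end{proof}

\subsection{Proof of Proposition~\ref{prop:red}}\label{sec:assemble}

\begin{proof}
Choose $\kappa\ge2K(10+15D)/\gamma$ and $\sigma=\min\{\zeta\eta/3,\ \gamma/(4K+4)\}$. Then $e\le3\sigma p\le\zeta\eta p$. For each guess, start from the system that Lemma~\ref{lem:circuit} gives for its circuit.

\emph{Excluding blocked fixings.} Add variables $\theta_i,\theta_i',\theta_j''\in[-1,1]$ for $i\le m$ and $j\le t$, with the constraints
\begin{gather}
3q\,\theta_i\le\sum_{j\in X_i}\min\{1,2-2x_j\},\qquad
3q\,\theta'_i\le\sum_{j\in X_i}\min\{1,2x_j\},\qquad
\theta''_j\le\min\{2y_j,2-2y_j\},\label{eq:count}\\
3q\sum_i\theta_i\ge2p-s,\qquad\qquad
3q\sum_i\theta'_i+3p\sum_j\theta''_j\ge3p-r.\label{eq:block}
\end{gather}
Each constraint in~\eqref{eq:count} amounts to at most $2^{3q}=\poly(\ell)$ linear inequalities. On a face with $a$ ones, $b$ zeros and $h$ free $y$-variables, the left sides in~\eqref{eq:block} are at most $3p-a$ and $3p-b+3ph$. Both bounds can be attained at the center. So these constraints have no solution on a blocked face, and they have a solution at the center of any other face.

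\emph{Removing the continuous variables.} There are $W=3\Gamma+2m+t$ of them. By~\eqref{eq:wires}, $W\le(10+15D)p/\kappa+\sigma p$ for large $\ell$. Substitute for them the map $\theta(u)$ of Lemma~\ref{lem:binary} and clear denominators. We obtain an integer system $A^0v\le b^0$ in $v=(x,y,u)\in[0,1]^{N_0}$. If a fixing of $(x,y)$ was infeasible before, it remains so. If it was feasible, it remains so after any $L$ of the variables $u$ are fixed.

\emph{Making the data nonnegative.} Add $2L$ variables $u'_j\in[0,1]$, and let $Q$ be defined by $A^0v\le b^0$ and
\begin{equation}\label{eq:plane}
\sum_jv_j+N_0\sum_ju'_j=N_0(L+1).
\end{equation}
If fewer than $L$ of the $u'_j$ are fixed, their sum can take any value in $[L,L+1]$, so~\eqref{eq:plane} can be met for every $v$. Write~\eqref{eq:plane} as $c^\top(v,u')=B$. All entries of $c$, and $B$, are positive. Add a large multiple of $(c,B)$ to each row of $(A^0,b^0)$, so that it becomes nonnegative, and append the row $c^\top(v,u')\le B$. This defines a polytope $P$ with nonnegative data whose intersection with the hyperplane~\eqref{eq:plane} is $Q$.

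\emph{The three properties.} The auxiliary variables are $u$ and $u'$. There are at most $K(W+L)+2L\le\gamma p$ of them. By Lemma~\ref{lem:circuit} and the steps above:
\begin{itemize}
\item a fixing is dead if it is blocked or has nonempty exact output;
\item a fixing is live if it is short, is not blocked and has empty coarse output.
\end{itemize}
A fixing with at most one literal is of the second kind, because the first wires of the blocks are empty. This completes property 1. Properties 2 and 3 follow from Lemma~\ref{lem:decode}.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:small}}

\begin{fact}[Sparsification Lemma~\cite{IPZ}]\label{fact:sparse}
For all $k$ and $\gamma>0$ there is a $D$ such that any $k$-CNF formula with $\ell$ variables can be rewritten, in time $2^{\gamma\ell}\poly(\ell)$, as a disjunction of at most $2^{\gamma\ell}$ $k$-CNF formulas on the same variables, each with at most $D\ell$ clauses.
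\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda=\log_3(3-\varepsilon)<1$. Choose a rational $0<\gamma\le\varepsilon/3$ with $2\gamma+\lambda(1+\gamma)^2<1-\gamma$. Take, in this order, $k$ from SETH, $D$ from Fact~\ref{fact:sparse}, $\sigma$ from Proposition~\ref{prop:red} and $\delta_0$ from Lemma~\ref{lem:gap}. Put $\delta=\delta_0/4$.

Let $\varphi$ be a $k$-CNF formula with $\ell$ variables, where $\ell$ is large. Sparsify it, and apply Proposition~\ref{prop:red} to each resulting formula with the parameters $r,s,t,L$ of Lemma~\ref{lem:gap}. Then apply Lemma~\ref{lem:wrap} to each polytope. This produces at most $2^{2\gamma\ell}$ packing programs. Each has $n$ variables, where
\[
3p\le n\le3p+t+\gamma p+3L+1\le3(1+\gamma)p\le4p.
\]
In particular, $3^n\le2^{(1+\gamma)^2\ell}$. Each has encoding length $\poly(\ell)\le n^C$ for a constant $C$, and a strong-branching tree of size $2^{L+1}-1\le2^{\varepsilon n}$.

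If $\varphi$ is unsatisfiable, all the polytopes are hard. By Lemmas~\ref{lem:wrap} and~\ref{lem:gap}, all the programs satisfy (a). If $\varphi$ is satisfiable, some polytope is easy, and the optimal tree of its program has at most $2^{L-\delta_0p}$ leaves. A tree with $j$ leaves has $2j-1$ nodes, so the ratio of the sizes is at least $2^{\delta_0p}\ge2^{\delta n}$. That program satisfies (b).

Suppose that an algorithm distinguishes (a) from (b) in time $\pd\cdot(3-\varepsilon)^n$. Run it on every program, stopping it at this time bound, and accept $\varphi$ if it ever answers (b). Programs that satisfy neither case arise only for satisfiable $\varphi$, so the answers on them do no harm. This decides satisfiability in time
\[
2^{2\gamma\ell}\cdot2^{\lambda(1+\gamma)^2\ell}\cdot\poly(\ell)=O(2^{(1-\gamma)\ell}),
\]
contrary to the choice of $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
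Use the same reduction with the parameters of Lemma~\ref{lem:exact}. For large $p$, the strong-branching trees have size below $2^{2t+1}\le8(p+1)^2\le n^2$. Also $2^L\ge p2^t+p+2$. By Lemmas~\ref{lem:wrap} and~\ref{lem:exact}, $\varphi$ is satisfiable exactly when one of the programs has an optimal tree with at most $p2^t+p+1$ leaves. The calculation of the running time is unchanged.
\end{proof}

\subsection{Proof of Corollary~\ref{cor} and Proposition~\ref{prop:upper}}

\begin{proof}[Proof of Corollary~\ref{cor}]
On the instances of Theorem~\ref{thm:main}, running strong-branching takes time $\pd\cdot2^{\varepsilon n}$ and yields both $|\T_S(\I)|$ and $\OPT(\I)$. An estimate of $|\T^*(\I)|$ within a factor below $2^{\delta n/2}$ then separates (a) from (b). This proves the first part.

For the second, choose $\varepsilon'>0$ with $2^{\varepsilon'}(3-\varepsilon)\le3-\varepsilon'$, and take the instances of Theorem~\ref{thm:main} for $\varepsilon'$. Knowing $\OPT(\I)$, we can recognize leaves. So at most $2^{\varepsilon'n}$ calls of the supposed algorithm build an optimal tree from the root down. The total time is $\pd\cdot(3-\varepsilon')^n$, a contradiction.
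\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
If $\delta n<1$, use the exact dynamic program. Otherwise let $h=\lfloor\delta n\rfloor-1$. Compute $\OPT(\I)$ by enumeration and branch completely on the first $h$ variables. On each of the $2^h$ resulting faces, run the dynamic program of~\cite{DDMS} with pruning threshold $\OPT(\I)$. This takes time $\pd\cdot2^h3^{n-h}$.

Restricting $\T^*(\I)$ to one of these faces gives a valid tree for that face with no more leaves. So our tree has at most $2^h$ times as many leaves as $\T^*(\I)$, and at most $2^{h+1}\le2^{\delta n}$ times as many nodes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
Take the parameters of Lemma~\ref{lem:gap} for a small $\sigma<\frac15$ and a large $p$, and use no auxiliary variables. Let $Q_0$ be the convex hull of the centers of all short fixings that are not blocked. For a word $\omega$, define $Q_\omega$ in the same way, but omit the fixings that contain a perturbation of $\omega$.

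A face of the cube meets such a hull exactly when it contains one of the generating centers. Both families of fixings are closed under taking subsets, so they are exactly the live fixings of their hulls. Hence $Q_0$ is hard and each $Q_\omega$ is easy. Apply Lemma~\ref{lem:wrap} with $P=Q$, $c=0$ and $B=0$. We obtain programs $\I_0$ and $\I_\omega$ with the same objective and with $n\le(3+5\sigma)p$ variables. The program $\I_0$ satisfies (a), and each $\I_\omega$ satisfies (b) with $\delta=\delta_0/4$.

A query has different answers on $\I_0$ and $\I_\omega$ only if its fixing of $(x,y)$ is short and contains a perturbation of $\omega$. In that case it has at most $2p+e$ literals on $x$, of which at least $2p-e$ belong to $\omega$. So $\omega$ differs from this set of literals in at most $3e\le9\sigma p$ of the $6p$ possible literals. One query therefore detects at most $2^{6pH(3\sigma/2)}$ words.

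Let the algorithm make at most $T$ queries. Run it with the same random bits on $\I_0$ and on $\I_\omega$, where $\omega$ is a uniformly random word. The runs agree unless a query of the first run detects $\omega$. Their outputs must differ with probability at least $\frac13$. Hence
\[
T\ge\frac{3^{3p}\,2^{-6pH(3\sigma/2)}}{3\,(3p+1)^2}.
\]
If $\sigma$ is small enough in terms of $\varepsilon$, this is at least $(3-\varepsilon)^{(3+5\sigma)p}\ge(3-\varepsilon)^n$ for all large $p$.
\end{proof}

\end{document}
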